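# Optimal online learning of monotone classifiers via convex combinations of trees

Claude

*Autonomous unpublished manuscript*

### Abstract

Monotone classifiers on a partially ordered set arise in entity matching, isotonic regression, and the prediction of directed or minimum cuts [21, 12, 8, 10]. If a poset with $n$ elements admits $N$ such classifiers, then the optimal online mistake bound is $\Theta(\log N)$, and the optimal regret over $T\ge\log N$ rounds is $\Theta(\sqrt{T\log N})$. The classical algorithms with these guarantees evaluate an intractable partition function, and the known efficient substitutes can lose a factor of $\log n$ in the mistake bound. We attain both rates in polynomial time on every poset. The learner is regularized by a convex combination of smoothed tree entropies, chosen so that (i) *it is strongly convex in the $\ell_\infty$ norm;* and (ii) *its range is $O(\log N)$*. The first property holds tree by tree. The second follows from a game between trees and mean parameters, together with a new multiscale lower bound on $\log N$. The same regularizer gives the optimal dependence on the number of corrupted labels, and it applies to any explicitly represented class that is closed under unions and intersections.

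## 1 Introduction

Often the only thing known about a classifier is that it respects a partial order: if a point is positive, then so is every point above it. In the online version of this problem, an adversary presents points one at a time, and the learner predicts each label before seeing it. The statistical difficulty is governed by the number $N$ of monotone classifiers. The halving algorithm makes at most $\log_2N$ mistakes [14], and the central element theorem of Linial and Saks [13] implies that this is optimal up to a constant factor on every poset. However, $N$ is the partition function of a Markov random field with hard constraints. Computing it is #P-hard [18], and approximating it is equivalent to the problem #BIS [5], for which no polynomial-time algorithm is known [see 15]. It is therefore natural to ask whether an efficient learner can be optimal at all.

To our knowledge, the best efficient guarantees for general posets come from covering the poset by chains and learning each chain separately [e.g., 8, 16]. For $n$ elements and width $w$, this gives $O(w\log(1+n/w))$ mistakes, which can exceed the optimum by a factor of order $\log n$. The same quantity appears in Tao's bounds for active learning [21]. Herbster, Pasteris and Ghosh [10] met the problem when predicting minimum cuts, and replaced halving by rules based on paths. On a single chain, exponential weights can be run by dynamic programming [12], but this does not carry over to partial orders. There is a general method for computing near-optimal regularizers [9], but it takes time exponential in the dimension.

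In this paper, we close the gap. For every poset, we give polynomial-time learners that make

- $O(\log N)$ mistakes when the labels are monotone;
- $L+O(\sqrt{L\log N}+\log N)$ expected mistakes when at most $L$ labels are corrupted; and
- $O(\sqrt{T\log N})$ regret on arbitrary sequences of length $T$.

Each bound is optimal for the given poset, up to an absolute constant in the $O(\cdot)$ term.

Our starting point is the work of Wainwright, Jaakkola and Willsky [22] on the log partition function. They replace an intractable entropy by a convex combination of tree entropies, which inherits its curvature from the individual trees. They then optimize the combination by repeatedly adding the tree that best fits the current marginals. We use a combination of this kind as a regularizer. Ordinary tree entropies are too large for our purpose, so we smooth them. The main work is to prove that every vector of marginals is then fitted by some tree at cost $O(\log N)$.

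Several other ideas are borrowed. The smoothed conditional entropy is adapted from the regularizer of Coester and Lee [4] for metrical task systems. Random spanning trees were used for online prediction of undirected cuts in [2, 3], and Räcke [19] obtained distributions over trees from best responses in the setting of routing. Our random ranking of chains is in the spirit of Radhakrishnan's entropy argument [20]. Finally, Kahn and Kim [11] used a convex relaxation to avoid counting linear extensions, in the analogous problem of sorting.

The plan of the paper is as follows. Section 2 defines the regularizers and bounds the regret in terms of their range. In Section 3, we prove the lower bound on $\log N$ and use it to fit a tree to given marginals. Section 4 computes the distribution over trees, and Section 5 derives the learning guarantees. Section 6 discusses limitations and extensions.

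## 2 Notation and set-up

Let $(V,\preceq)$ be a poset with $n\ge1$ elements, known to the learner. A *monotone classifier* is a vector $x\in\{0,1\}^V$ with $x_a\le x_b$ whenever $a\preceq b$. We write $N$ for the number of these vectors. Their convex hull is the *order polytope*

$$\mathbb O=\{u\in[0,1]^V \mid u_a\le u_b \text{ whenever } a\preceq b\}.$$

We adjoin a least element $\hat0$ and a greatest element $\hat1$, with $u_{\hat0}=0$ and $u_{\hat1}=1$. The *width* $w$ is the size of a largest antichain. By Dilworth's theorem, $V$ has a partition into $w$ chains, and one can be found by bipartite matching. Logarithms are natural unless a base is shown.

In round $t$, the adversary presents $v_t\in V$, the learner predicts a label, and the label $y_t\in\{0,1\}$ is revealed. Points may be repeated. If the learner is randomized, then $y_t$ may depend on its prediction probability but not on its current coin toss. We let $L^*$ denote the least number of mistakes made on the sequence by a monotone classifier. The *regret* is the learner's expected number of mistakes minus $L^*$.

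The following known facts supply our benchmarks.

**Lemma 1.** *Let $d$ be the Littlestone dimension of the class of monotone classifiers.*

*(a) We have $\max\{w,\log_6N\}\le d\le\log_2N$.*

*(b) When $L^*=0$, every deterministic learner can be forced to make $d$ mistakes [14]. Every learner can be forced to have regret $\Omega(\min\{T,\sqrt{dT}\})$ in $T$ rounds [1]. Under the promise $L^*\le L$, the optimal expected number of mistakes is $L+\Theta(\sqrt{dL}+d)$ [7].*

For part (a), antichains are shattered, and halving gives the upper bound. Linial and Saks [13] proved that every nonempty finite poset has an element that receives each of the two labels from at least a fraction $(3-\log_25)/4>1/6$ of the monotone classifiers. Fixing this label leaves the monotone classifiers of a subposet, so $d\ge\log_6N$ by induction.

### 2.1 Convex combinations

By a *tree* $\mathcal T$ we mean a spanning tree of $V\cup\{\hat0\}$, directed away from $\hat0$, in which every arc joins two comparable elements. Arcs may point up or down in the order. Each arc $e$ carries a *slack* $\delta_e>0$, and we require that

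$$\sum_{e\in\pi}\delta_e\le1\quad\text{for every directed path }\pi\text{ in }\mathcal T. \tag{1}$$

For an arc $e$ from $a$ to $v$, and for $u\in\mathbb O$, set

$$\Delta_e(u)=|u_v-u_a|,\qquad q_e(u)=\begin{cases}1-u_a&\text{if }a\prec v,\\ u_a&\text{if }v\prec a.\end{cases}$$

Since the endpoints are comparable, $\Delta_e$ is linear on $\mathbb O$. Moreover, $0\le\Delta_e\le q_e\le1$. For a random monotone classifier with mean $u$, the number $q_e$ is the probability that $x_a$ leaves $x_v$ undetermined. Given this event, the two labels differ with probability $p_e=\Delta_e/q_e$. The conditional entropy of $x_v$ given $x_a$ is thus $q_e$ times the binary entropy of $p_e$.

We replace the negative binary entropy by $f_\delta(p)=(p+\delta)\log(1+p/\delta)-p$, and define

$$R_{\mathcal T}(u)=\sum_{e\in\mathcal T}q_e\,f_{\delta_e}(p_e),\qquad c_{\mathcal T}(u)=\sum_{e\in\mathcal T}\Delta_e(u)\log(1+1/\delta_e). \tag{2}$$

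Terms with $q_e=0$ are zero, which makes $R_{\mathcal T}$ continuous. We call the linear function $c_{\mathcal T}$ the *cost* of the tree. For a finitely supported distribution $\vec\mu$ over trees, put

$$R_{\vec\mu}=\mathbb E_{\vec\mu}[R_{\mathcal T}],\qquad D(\vec\mu)=\max_{u\in\mathbb O}\mathbb E_{\vec\mu}[c_{\mathcal T}(u)].$$

**Example 1 (Chains and layers).** Given a partition of $V$ into chains, attach each chain $C$ to $\hat0$ as a path, with slack $1/|C|$ on every arc. This single tree has $D=\sum_C\log(1+|C|)$, which is the classical chain bound.

Now let $V$ consist of $k$ antichains of size $w$, each entirely below the next, so that $N=k(2^w-1)+1$. Chains have at most $k$ elements, so every chain bound is at least $w\log(1+k)$. A better tree has a spine through all the layers, with slacks $1/(2k)$. Every other element is attached with slack $1/2$ to the spine element of the preceding layer, or to $\hat0$ if it lies in the first layer. This tree has $D\le\log(1+2k)+2w\log3=O(\log N)$. When $w\approx\log k$, the saving is a factor of order $\log n$.

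Smoothing is essential in this example. If $u$ equals $i/(k+1)$ on layer $i$, then the ordinary conditional entropies of any tree sum to $\Omega(w\log k)$.

### 2.2 Basic form of the regret bound

**Lemma 2.** *For every $\vec\mu$, the function $R_{\vec\mu}$ is $\frac12$-strongly convex on $\mathbb O$ with respect to $\|\cdot\|_\infty$, and $0\le R_{\vec\mu}\le D(\vec\mu)$.*

*Proof.* The function $f_\delta$ is convex, with $f_\delta(0)=f_\delta'(0)=0$ and $f_\delta(1)\le\log(1+1/\delta)$. Hence $0\le f_\delta(p)\le p\log(1+1/\delta)$ on $[0,1]$, and so $0\le R_{\mathcal T}\le c_{\mathcal T}$.

It suffices to prove strong convexity for one tree, at an interior point of $\mathbb O$. Fix a direction $\nu\in\mathbb R^V$, with $\nu_{\hat0}=0$. For an arc $e$ from $a$ to $v$, let $\zeta_e=\nu_v-(1-p_e)\nu_a$. Since $f_\delta''(p)=1/(p+\delta)$, the second derivative of $R_{\mathcal T}$ along $\nu$ is

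$$Q=\sum_{e}\frac{\zeta_e^2}{q_e(p_e+\delta_e)}\ \ge\ \sum_e\frac{\zeta_e^2}{p_e+\delta_e}.$$

Number the arcs on the path from $\hat0$ to an element $v$ as $1,\dots,m$, and let $\rho_i=\prod_{k>i}(1-p_k)$. Then $\nu_v=\sum_i\rho_i\zeta_i$. By telescoping, $\sum_ip_i\rho_i\le1$. The Cauchy–Schwarz inequality and condition (1) now give

$$\nu_v^2\le Q\sum_i(p_i+\delta_i)\rho_i^2\le2Q.\qquad\square$$

Given vectors $g_1,g_2,\dots$ and a rate $\eta>0$, the *regularized leader* is

$$u^t=\arg\min_{u\in\mathbb O}\Big\{R_{\vec\mu}(u)+\eta\sum_{i<t}\langle g_i,u\rangle\Big\}. \tag{3}$$

Its analysis is standard, and we include it to fix the constants.

**Lemma 3.** *If $\|g_t\|_1\le1$ for all $t$, then for every $u\in\mathbb O$,*

$$\sum_{t=1}^T\langle g_t,u^t-u\rangle\le D(\vec\mu)/\eta+\eta T. \tag{4}$$

*Proof.* Let $m_t$ be the minimum value in (3). By Lemma 2, the objective at any $u$ is at least $m_t+\frac14\|u-u^t\|_\infty^2$. Therefore $m_{t+1}\ge m_t+\eta\langle g_t,u^t\rangle-\eta^2$. Sum over $t$, and use $m_1\ge0$ and $m_{T+1}\le D(\vec\mu)+\eta\sum_t\langle g_t,u\rangle$. $\square$

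It remains to find a distribution with $D(\vec\mu)=O(\log N)$.

## 3 Optimal forms of the regularizer

The expected cost is linear in both $\vec\mu$ and $u$. This allows us to exchange the two optimizations, as we do constructively in Section 4. In this section, we therefore fix the marginals and look for one good tree.

Call $h\in\mathbb O$ a *height function* if $h_b-h_a\ge1/(2n+2)$ for all $a\prec b$ in $V\cup\{\hat0,\hat1\}$. Fix such a function, and fix a partition of $V$ into $w$ chains. In what follows, $C$ always denotes a chain of this partition. We use the constants

$$K=2^{36},\qquad\gamma=2^{-60},\qquad\varepsilon=2^{-3},\qquad\beta=2^{-9}.$$

Let $\ell_j=K^{-j}$, and let $J$ be the least integer with $\ell_J<1/(2n+2)$. For $0\le j\le J$, the *windows of scale $j$* are the intervals $(i\ell_j,(i+1)\ell_j]$ that partition $(0,1]$. An element $a\in V$ *lies in* a window $W$ if $h_a\in W$. We need three further notions.

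- Extend a chain $C$ by $\hat0$ and $\hat1$. Its *steps* are the intervals $(h_a,h_b]$ for consecutive elements $a\prec b$. They partition $(0,1]$.
- The chain $C$ is *fine* in $W$ if every step that intersects $W$ has length at most $\gamma|W|$. In this case, some element of $C$ lies in $W$.
- If some element of $C$ lies in $W$, the largest such element is the *top* of $C$ in $W$. The *cell* of $C$ in $W$ is the set of all $a\in V$ that lie in $W$ and are below or equal to this top.

Let $M(W)$ be the largest number of chains that are fine in $W$ and have pairwise disjoint cells there.

### 3.1 A lower bound on the log partition function

**Theorem 1 (Packing bound).** *For every height function,*

$$\sum_W|W|\,M(W)\le\tfrac{16}3\log_2N, \tag{5}$$

*where the sum runs over the windows of all scales.*

**Remarks:** (1) The content of the theorem is that the scales add up. A separate bound for each scale would lose a factor of order $\log n$.

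(2) The proof hides one random bit in each cell by lowering the heights in that cell, and then thresholds the heights at a random level. The shifts must be small enough that all scales together preserve monotonicity. They must also be large enough that finer shifts do not mask coarser ones. Lemmas 4 and 5 establish these two properties.

We first define the shifts. Let $W=(s_0,s_0+\ell_j]$ be a window of scale $j$, and let $a$ lie in $W$. A *route* to $a$ in $W$ is a sequence $a_1\prec\dots\prec a_m=a$ of elements that lie in $W$. It need not follow a chain of the partition. The points $s_0<h_{a_1}<\dots<h_{a_m}$ divide $(s_0,h_a]$ into intervals of lengths $g_1,\dots,g_m$. Let $g(s)=g_i$ on the $i$th interval, and consider the equation

$$\dot z(s)=\varepsilon\,(g(s)/\ell_j)^{1/4}-\beta\,(z(s)/\ell_j)^{1/2},\qquad z(s_0)=0. \tag{6}$$

The forcing term is positive and piecewise constant, and the right side is continuous and decreasing in $z$. Hence there is a unique solution, and it is positive for $s>s_0$. The usual comparison principle also holds: solutions are monotone in the initial value and in the forcing term.

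Define $\psi_j(a)$ to be the minimum of $z(h_a)$ over all routes to $a$ in $W$. Clearly $0\le\psi_j(a)\le\varepsilon\ell_j$. By comparison, replacing a prefix of a route by a minimizing route cannot increase the final value. By induction, there is therefore a minimizing route all of whose prefixes are minimizing.

For $g>0$, put $\omega_j(g)=\varepsilon\min\{g,\ell_j\}^{5/4}\ell_j^{-1/4}$. Summing separately over $\ell_j\ge g$ and over $\ell_j<g$ gives two geometric series, each at most $2\varepsilon g$. Thus

$$\sum_j\omega_j(g)\le g/2. \tag{7}$$

**Lemma 4.** *Let $a\prec b$, with $a\in V\cup\{\hat0\}$ and $b\in V$, and let $g=h_b-h_a$. If $a$ and $b$ lie in the same window of scale $j$, then $\psi_j(b)\le\psi_j(a)+\omega_j(g)$. Otherwise, $\psi_j(b)\le\omega_j(g)$.*

*Proof.* In the first case, append $b$ to a minimizing route to $a$. In the second case, use the route consisting of $b$ alone, whose only interval has length at most $\min\{g,\ell_j\}$. In both cases, bound the increase of $z$ over the last interval by dropping the negative term in (6). $\square$

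**Lemma 5.** *Let $C$ be fine in a window $W$ of scale $j$. Then its cell contains a route $a_1\prec\dots\prec a_m$, and there is a set $I$ of indices with $\sum_{i\in I}g_i\ge\frac34\ell_j$, such that*

$$\psi_j(a_i)\ge g_i\quad\text{and}\quad\sum_{k>j}\psi_k(a_i)\le\tfrac12\psi_j(a_i)\qquad\text{for all }i\in I. \tag{8}$$

*Proof.* Translate $W$ and divide all lengths, including $z$ and $\psi$, by $\ell_j$. Equation (6) is invariant under this change, so we may assume that $W=(0,1]$. The top of $C$ has height $S\ge1-\gamma$. Take a route to it all of whose prefixes are minimizing, and let $z$ be the corresponding solution of (6). This route lies in the cell, and $z(h_{a_i})=\psi_j(a_i)$ for all $i$. Also $z\le1$ throughout.

*Step 1: the intervals are usually short compared with $z$.* The route along $C$ itself has $g\le\gamma$, so minimality gives $z(S)\le\varepsilon\gamma^{1/4}=\beta^2$. Dividing (6) by $\sqrt z$ and integrating, we obtain

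$$\int_0^S\frac{\varepsilon g^{1/4}}{\sqrt z}\,ds=2\sqrt{z(S)}+\beta S\le3\beta. \tag{9}$$

Wherever $g>z/16$, the integrand is at least $\varepsilon/2=1/16$. The set of such points therefore has measure at most $48\beta=3/32$.

*Step 2: the finer shifts are usually small compared with $z$.* For $k>j$, put $\kappa=K^{k-j}$. Using the same function $g$, let $z_k$ solve

$$\dot z_k=\varepsilon\kappa^{1/4}g^{1/4}-\beta\kappa^{1/2}\sqrt{z_k},\qquad z_k(0)=0.$$

Restrict $a_1,\dots,a_i$ to the window of scale $k$ in which $a_i$ lies. This gives a route whose interval lengths are pointwise at most $g$, and whose solution starts from zero. By comparison,

$$\psi_k(a_i)\le z_k(h_{a_i}). \tag{10}$$

The function $\kappa^{1/4}z$ is a supersolution of the equation for $z_k$. Hence $r=\sqrt{z_k/z}$ satisfies $r\le\kappa^{1/8}$. Using $-\dot z\le\beta\sqrt z$, we find that

$$\frac{d}{ds}\frac{z_k}{\sqrt z}\ \le\ \kappa^{1/4}\frac{\varepsilon g^{1/4}}{\sqrt z}-\beta\kappa^{1/2}r+\frac\beta2r^2\ \le\ \kappa^{1/4}\frac{\varepsilon g^{1/4}}{\sqrt z}-\frac\beta2\kappa^{1/2}r.$$

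The ratio $z_k/\sqrt z$ is nonnegative and tends to zero as $s\downarrow0$. Integrating and applying (9) gives $\int_0^Sr\,ds\le6\kappa^{-1/4}$. For $Z=\sum_{k>j}z_k$, it follows that

$$\int_0^S\sqrt{Z/z}\,ds\le12K^{-1/4}=12/512.$$

The set on which $Z>z/16$ therefore has measure at most $3/32$.

*Step 3: passing to the endpoints.* The points $s\in(0,S]$ outside the two exceptional sets have measure at least $1-\gamma-3/16>3/4$. Let $I$ index the intervals that contain such a point. Fix $i\in I$ and such a point $s$ in the $i$th interval. Since $\dot z\ge-1$,

$$\psi_j(a_i)\ge z(s)-g_i\ge\tfrac{15}{16}z(s)\ge g_i.$$

For each $k>j$, we claim that $\psi_k(a_i)\le z_k(s)+\omega_k(g_i)$. If $g_i\le\ell_k$, this follows from (10) by bounding the growth of $z_k$ on the $i$th interval. If $g_i>\ell_k$, it follows from $\psi_k(a_i)\le\varepsilon\ell_k=\omega_k(g_i)$. By (7), we conclude that

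$$\sum_{k>j}\psi_k(a_i)\le Z(s)+g_i/2\le\tfrac3{32}z(s)\le\tfrac12\psi_j(a_i).\qquad\square$$

*Proof of Theorem 1:* In every window $W$, select $M(W)$ pairwise disjoint cells of fine chains. Give each selected cell an independent fair bit. Let $\xi_j(a)$ be the bit of the selected cell of scale $j$ that contains $a$, or zero if there is no such cell. Set $h'_{\hat0}=0$ and

$$h'_a=h_a-\sum_j\xi_j(a)\psi_j(a)\qquad(a\in V).$$

Suppose that $a\prec b$ lie in the same window of scale $j$, and that $\xi_j(b)=1$. Then $a$ belongs to the same cell as $b$, so $\xi_j(a)=1$. Lemma 4 and inequality (7) therefore show that, for every setting of the bits,

$$h'_b-h'_a\ge\tfrac12(h_b-h_a)\qquad\text{for all }a\prec b\text{ in }V\cup\{\hat0\}. \tag{11}$$

In particular, $h'\in\mathbb O$. Let $\tau$ be uniform on $[0,1]$ and independent of the bits. Then $X_a=\mathbf 1[h'_a>\tau]$ defines a random monotone classifier $X$.

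Fix a selected cell in a window $W$ of scale $j$, with bit $\xi$, and take the route and the index set $I$ from Lemma 5. Condition on all bits of scales less than $j$, and write

$$\sigma_i=h_{a_i}-\sum_{k<j}\xi_k(a_i)\psi_k(a_i),\qquad\lambda_i=\psi_j(a_i),\qquad A_i=[\sigma_i-\lambda_i,\ \sigma_i-\lambda_i/2).$$

Both $\sigma_i$ and $\sigma_i-\lambda_i$ are possible values of $h'_{a_i}$, so $A_i\subseteq[0,1]$. Suppose that $\tau\in A_i$ for some $i\in I$. If $\xi=1$, then $h'_{a_i}\le\sigma_i-\lambda_i\le\tau$. If $\xi=0$, then (8) gives $h'_{a_i}\ge\sigma_i-\lambda_i/2>\tau$. In both cases, $\xi=1-X_{a_i}$.

We next bound the probability of this event. By (11), applied with all remaining bits equal to zero, the intervals $[\sigma_i-g_i/2,\sigma_i)$ are disjoint. For $i\in I$, this interval is contained in $[\sigma_i-\lambda_i,\sigma_i)$, which is $A_i$ doubled to the right. Doubling each of finitely many intervals to the right at most doubles the measure of their union, as one sees by treating each connected component separately. Hence

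$$\Big|\bigcup_{i\in I}A_i\Big|\ \ge\ \frac14\sum_{i\in I}g_i\ \ge\ \frac3{16}|W|.$$

Thus $\xi$ is determined by $X$, $\tau$ and the coarser bits on an event of probability at least $\frac3{16}|W|$. This event depends only on $\tau$ and the coarser bits.

List all the bits as $\xi^{(1)},\xi^{(2)},\dots$, from coarse scales to fine. With information measured in bits, the chain rule gives

$$\log_2N\ge H(X)\ge\sum_i\Big[1-H\big(\xi^{(i)}\mid X,\tau,\xi^{(1)},\dots,\xi^{(i-1)}\big)\Big]\ge\frac3{16}\sum_W|W|\,M(W).\qquad\square$$

### 3.2 Optimizing the tree with $u$ fixed

**Theorem 2 (Fitting a tree).** *Given $u\in\mathbb O$, one can construct in deterministic polynomial time a tree $\mathcal T$ with*

$$c_{\mathcal T}(u)\le C_0\log_2N,$$

*where $C_0$ is an absolute constant. Every slack of $\mathcal T$ is at least $1/(32n(n+1))$.*

**Remarks:** (1) The construction generalizes the spine of Example 1. Each chain is cut into blocks, and each block is attached to a nearby chain of higher rank. Long blocks, which are expensive, occur only where a chain is isolated from those of higher rank. Theorem 1 pays for these.

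(2) Neither $N$, nor $M(W)$, nor the shifts $\psi_j$ are ever computed.

*Proof of Theorem 2:* Let $\iota:V\to\{1,\dots,n\}$ be a linear extension, and set $h_a=\frac12\big(u_a+\iota(a)/(n+1)\big)$. This is a height function, and $c_{\mathcal T}(u)\le2c_{\mathcal T}(h)$ for every tree. It therefore suffices to bound $c_{\mathcal T}(h)$.

*Step 1: blocks.* Give each chain $C$ a rank $m_C\in\{1,\dots,\bar m\}$, where $\bar m=\lceil\log_2w\rceil+1$. The ranks will be chosen in Step 4. Two chains *collide* in $W$ if both have cells in $W$ and these cells intersect. A chain is *supported* in $W$ if it collides there with a chain of strictly higher rank.

Cells grow with the window, so a chain supported in $W$ is supported in every window that contains $W$. At scale $J$, each cell consists of its top alone, so there are no collisions. The *blocks* of $C$ are the maximal windows in which $C$ has an element and is not supported. They are disjoint, and every element of $C$ lies in one of them.

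*Step 2: arcs.* Let $B$ be a block of $C$, let $m=m_C$, and let $v_1\prec\dots\prec v_r$ be the elements of $C$ that lie in $B$. Add each arc $v_i\to v_{i+1}$, with slack

$$2^{-m}(h_{v_{i+1}}-h_{v_i})/(4|B|).$$

If $B=(0,1]$, add the arc $\hat0\to v_1$. Otherwise, let $W$ be the window of length $K|B|$ that contains $B$. In $W$, the chain $C$ collides with a chain $C'$ of higher rank. Let $b$ and $b'$ be the tops of $C$ and $C'$ in $W$, and let $a$ belong to both cells. Add the arcs

$$b'\to a\to b\to v_1,$$

omitting any loops. Each of these linking arcs joins comparable elements whose heights differ by at most $K|B|$. All linking arcs, including those from $\hat0$, receive slack $2^{-m}/4$.

The slacks added for one block sum to at most $2^{-m}$. By downward induction on rank, each element of a chain of rank $m$ can be reached from $\hat0$ by a walk of total slack at most $2^{1-m}\le1$. Let $\mathcal T$ be a shortest-path tree from $\hat0$ in the resulting multigraph, with slacks as lengths. It satisfies (1), and its cost is at most the total cost of all the arcs added. The lower bound on the slacks follows from $2^{\bar m}\le4n$ and the definition of a height function.

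*Step 3: cost.* We use $\log(1+1/\delta)\le\log(2/\delta)$. The linking arcs of $C$ have total height difference at most $3K$, and each costs at most $m_C+3$ per unit of height. An arc $v_i\to v_{i+1}$ of height difference $g$ in a block $B$ costs at most $g(m_C+3)+g\log(|B|/g)$.

To sum the last term, let $g_C(s)$ be the length of the step of $C$ that contains $s$. We have $\log(|B|/g)\le(\log K)\cdot\#\{j\mid g\le\ell_j\le|B|\}$. Consequently, the terms $g\log(|B|/g)$ of the chain $C$ sum to at most

$$(\log K)\sum_B\ \sum_{W\subseteq B}\big|\{s\in W\mid g_C(s)\le|W|\}\big|. \tag{12}$$

If $C$ is fine in a window $W\subseteq B$, then it is unsupported there, and we bound the summand by $|W|$. Otherwise, $W$ intersects a step of length $g>\gamma|W|$. Among the windows of the same scale that intersect this step, all but the first and last are properly contained in it, and so contribute zero. A step of length $g$ thus accounts for at most $\sum_{j:\,\ell_j<g/\gamma}2\ell_j\le4g/\gamma$. The steps have total length one, and so

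$$c_{\mathcal T}(h)\le\sum_C\Big[(3K+1)(m_C+3)+\frac{4\log K}\gamma\Big]+(\log K)\sum_W|W|\,U(W), \tag{13}$$

where $U(W)$ is the number of chains that are fine and unsupported in $W$.

*Step 4: ranks.* Draw the ranks independently, with $\Pr\{m_C=i\}=2^{-i}$ for $i<\bar m$ and the remaining mass on $\bar m$. Then $\mathbb E[m_C]\le2$ and $\Pr\{m_C=\bar m\}\le1/w$.

Suppose that $C$ collides in $W$ with exactly $k_C-1$ other chains, where $k_C\le w$. It is unsupported precisely when none of them has higher rank. For $i<\bar m$, we have $\Pr\{m_C=i\}\le2\Pr\{m_C=i+1\}$. Hence the probability that $C$ is unsupported with $m_C<\bar m$ is at most twice the probability that $C$ has the strictly largest rank among these $k_C$ chains. By symmetry, the latter probability is at most $1/k_C$. In total, $C$ is unsupported with probability at most $3/k_C$.

We now apply the Caro–Wei argument. In a uniformly random ordering of the chains that are fine in $W$, those that precede all the fine chains they collide with have pairwise disjoint cells. Therefore $\sum_{C\text{ fine}}1/k_C\le M(W)$, and so $\mathbb E[U(W)]\le3M(W)$.

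By Theorem 1 and the inequality $w\le\log_2N$, the expectation of the right side of (13) is at most

$$\big[5(3K+1)+(4/\gamma+16)\log K\big]\log_2N.$$

At most $n(J+1)$ windows contain an element. Given the ranks of some chains, the conditional probability that a chain is unsupported in a window is a sum of at most $\bar m$ explicit products. The method of conditional expectations therefore finds, in polynomial time, ranks for which the right side of (13) is at most its expectation. The theorem follows with $C_0=2^{68}$. $\square$

## 4 Algorithms for optimization

We now turn to the distribution $\vec\mu$. As in the conditional gradient method of [22], each iteration adds a tree fitted to the current marginals. Our fit is only approximate, so we update the marginals by online gradient ascent.

By the bound on the slacks in Theorem 2, the gradient of each cost $c_{\mathcal T}$ has Euclidean norm at most $G=2n\log(1+32n(n+1))$.

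---

**Algorithm 1 (Distribution over trees).**

1. Set $k=\lceil nG^2\rceil$ and $\alpha=\sqrt n/(G\sqrt k)$. Start from any $\bar u^1\in\mathbb O$.
2. For $i=1,\dots,k$, let $\mathcal T_i$ be the tree that Theorem 2 fits to $\bar u^i$. Let $\bar u^{i+1}$ be the Euclidean projection of $\bar u^i+\alpha\nabla c_{\mathcal T_i}$ onto $\mathbb O$.
3. Return the uniform distribution $\vec\mu$ on $\mathcal T_1,\dots,\mathcal T_k$.

---

**Theorem 3 (Optimal regularizer).** *Algorithm 1 runs in deterministic polynomial time, and its output satisfies $D(\vec\mu)\le C_0\log_2N+1$.*

*Proof.* We use the guarantee for projected online gradient ascent [23]. Consider a convex set of diameter at most $\sqrt n$, and any $k$ linear functions with gradient norms at most $G$, possibly chosen in response to the iterates. With step size $\alpha$, the regret is at most $G\sqrt{nk}$. Therefore

$$D(\vec\mu)=\max_{u\in\mathbb O}\frac1k\sum_ic_{\mathcal T_i}(u)\le\frac1k\sum_ic_{\mathcal T_i}(\bar u^i)+G\sqrt{n/k}\le C_0\log_2N+1.$$

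There are $O(n^3\log^2(2n))$ iterations. Each consists of one application of Theorem 2 and one convex quadratic program. $\square$

Once $\vec\mu$ is fixed, $D(\vec\mu)$ is the value of a linear program. Problem (3) minimizes an explicit convex function under $O(n^2)$ linear constraints, so the ellipsoid method applies.

We write the iterates as exact, but finite precision suffices. By strong convexity, a feasible point within $1/t^2$ of $u^t$ in $\ell_\infty$ can be found in time polynomial in $n$ and $\log t$. Using these points adds at most $2$ to the right side of (4). Similarly, inverse-polynomial accuracy in Algorithm 1 adds at most a constant to $D(\vec\mu)$.

## 5 Results

Let $\vec\mu$ be the output of Algorithm 1, and write $D=D(\vec\mu)=O(\log N)$.

**Theorem 4 (Optimal online learning).** *For every finite poset, each of the following guarantees is attained by a learner that runs in polynomial time per round.*

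*(a) A deterministic learner, which always predicts with a monotone classifier, makes at most $4L^*+16D$ mistakes.*

*(b) Given $L\ge L^*$, a randomized learner makes at most $L^*+5\sqrt{DL}+8D$ mistakes in expectation.*

*(c) Given $T$, a learner that predicts in $[0,1]$ has regret at most $2\sqrt{DT}$ against all monotone functions $V\to[0,1]$, for any sequence of convex $1$-Lipschitz losses. In particular, this bounds the regret for classification.*

**Remarks:** (1) By Lemma 1, we have $D=O(d)$. For classification, all three bounds therefore match the lower bounds on the same poset, up to absolute constants. In (b), the leading term is matched exactly. In (c), the trivial bound $T$ is already optimal when $T\le d$.

(2) Consider any class on a finite domain that is closed under pointwise minimum and maximum. After deleting constant coordinates and merging identical ones, it is the class of monotone classifiers of a poset. The theorem applies whenever this poset can be computed. One example is the set of minimum $s$–$t$ cuts of a network, or equivalently the ground states of an attractive binary pairwise model, for which a maximum flow yields the poset [17]. For a fixed set of ground states, the intractable majority rule considered in [10] thus has an efficient substitute whose worst-case mistake bound is larger by only a constant factor.

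(3) The proof of (a) is valid for any distribution over trees. With Lemma 1, it gives $\log N\le(16\log6)\,D(\vec\mu)$. As in [22], every convex combination of trees thus certifies an upper bound on the log partition function. Here the optimized bound is also tight up to a constant factor.

(4) The easier search problem of [13, 6], in which the learner chooses the points and the labels are monotone, is a special case. On each chain, query the last element predicted $0$ and the first element predicted $1$. Either one prediction is wrong and the learner of (a) updates, or the labels of the whole chain are known. This takes at most $2(16D+w)$ queries.

*Proof of Theorem 4:* Each learner maintains the regularized leader (3), which advances only in rounds that we designate as updates. Write $u$ for the current leader, and $e_v$ for the coordinate vector of $v$.

For (c), predict $u_{v_t}$ and update in every round. Take $g_t$ to be $e_{v_t}$ multiplied by a subgradient of the loss that lies in $[-1,1]$. Convexity and inequality (4), with $\eta=\sqrt{D/T}$, give the bound. For classification, predict $1$ with probability $u_{v_t}$, so that the probability of a mistake is the absolute loss.

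For (a) and (b), let $z_t=|u_{v_t}-y_t|$, and use the vector $(1-2y_t)e_{v_t}$ in update rounds. Applying (4) to these rounds, with the best monotone classifier as comparator, gives

$$\sum_{\text{update rounds }t}(z_t-\eta)\le L^*+D/\eta. \tag{14}$$

For (a), predict $\mathbf 1[u_{v_t}\ge1/2]$, update only after mistakes, and take $\eta=1/4$. Each mistake has $z_t\ge1/2$, so (14) bounds their number by $4L^*+16D$.

For (b), take $\eta=\min\{1/4,\sqrt{D/L}\}$. Predict by comparing $u_{v_t}$ with a threshold drawn uniformly from $[\eta,1-\eta]$, and update whenever $z_t>\eta$. The probability of a mistake is at most $\max\{z_t-\eta,0\}/(1-2\eta)$. Since $1/(1-2\eta)\le1+4\eta$, inequality (14) bounds the expected number of mistakes by

$$(1+4\eta)(L^*+D/\eta)\le L^*+5\sqrt{DL}+8D.\qquad\square$$

## 6 Conclusions

We have shown that the monotone classifiers of any finite poset can be learned online at the optimal rate in polynomial time, with or without corrupted labels. The partition function that appears in halving and exponential weights need not be approximated. It is enough to have a function with the curvature of the entropy and a comparable range, and a convex combination of polynomially many trees provides one.

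The result is asymptotic. Our value of $C_0$ is very large, and we have not tried to optimize either it or the running time. On a particular instance, however, $D(\vec\mu)$ can be computed and compared with the chain tree of Example 1. Keeping the better of the two ensures that $D$ never exceeds the classical chain bound.

Two extensions remain open. For curved losses such as the square loss of [12], rates faster than $\sqrt T$ are possible, and $\ell_\infty$ strong convexity alone does not yield them. Moreover, our constraints are hard, which corresponds to an attractive model at zero temperature. It would be interesting to know whether a combination of trees can compete, up to a constant factor, with the Bayes predictor of an arbitrary attractive model at positive temperature.
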